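# Hardness of Assigning Range Sensors to Improve the Inverse Condition Number in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove lower bounds for two sensor assignment problems of Zhou and Tokekar. Range sensors and targets are points in $\mathbb R^d$, and the value of a team of sensors is the inverse condition number of its observability matrix. We first consider teams of arbitrary size. For every sufficiently large fixed $d$, there is no polynomial-time $100/\sqrt d$–approximation unless $\mathrm{NP}\subseteq\mathrm{BPP}$. We then consider teams of exactly $d$ sensors, for which the greedy algorithm is a $1/(d+1)$–approximation. Under the same assumptions, there is no polynomial-time $800/d$–approximation. Thus the greedy guarantee has the best possible order in $d$, even for this one geometric measure. Finally, the problem with teams of exactly $d$ sensors has no polynomial-time approximation scheme for any fixed $d\ge3$ unless $\mathrm P=\mathrm{NP}$. This includes the assignment of triplets in three dimensions. The bounds concern multiplicative guarantees, and the hard instances are ill-conditioned.

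## I. Introduction

A single range sensor cannot locate a target, so range sensors have to be assigned to targets in teams. Zhou and Tokekar [1] proposed to score a team by a measure of its observability matrix, in particular by the inverse condition number. They showed that greedily assigning disjoint pairs gives a $1/3$–approximation, and noted that the argument gives $1/(d+1)$ for teams of $d$ sensors. They also proposed assigning triplets for tracking in three dimensions.

The analysis of the greedy algorithm applies to any nonnegative value function and makes no use of geometry. The inverse condition number, in contrast, is an explicit function of a few points in a space of fixed dimension. One might therefore hope for a much better algorithm, or even an approximation scheme. We show that there are strong limits to such an improvement.

We first treat the general problem, in which the algorithm chooses the team sizes. In large fixed dimension $d$, a guarantee better than order $1/\sqrt d$ is impossible unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

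We then treat the restricted problem, in which each target in $\mathbb R^d$ receives exactly $d$ sensors. This is the smallest number that can give a nonzero value. Our main result is that, under the same assumptions, the guarantee $1/(d+1)$ can be improved by at most an absolute constant factor. A separate construction rules out an approximation scheme already for $d=3$, unless $\mathrm P=\mathrm{NP}$.

The assignment of disjoint sensor pairs goes back to Isler et al. [2]. Later work extended the greedy guarantees of [1] to mobile and heterogeneous sensors [3], [4]. When the values are an arbitrary table, the restricted problem contains $k$-dimensional matching. Hazan, Safra and Schwartz [5] proved that this problem is hard to approximate within $\Omega(k/\log k)$. Under randomized reductions, Lee, Svensson and Thiery [6] raised the factor to $k/(12+\varepsilon)$, and it has since been raised to $k/(8+\varepsilon)$ [7] and $k/(4+\varepsilon)$ [8]. These results do not say which tables can arise from positions of sensors and targets.

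Choosing a single well-conditioned set of vectors is also known to be hard [9], [10], [11]. The closest of these results is by Bansal and Xu [11], who reduce three-dimensional matching to A- and E-optimal design under partition constraints. In all of these reductions the dimension grows with the input. In fixed dimension, maximizing the smallest eigenvalue of one set under a matroid constraint has an approximation scheme [12]. In our setting the dimension is fixed, and the best single $d$-tuple can be found by enumeration. The pair problem is described as NP-complete in [1] without proof. We are not aware of an earlier inapproximability result for either assignment problem with the inverse condition number.

Our reductions start from the hypergraphs of [6]. We place sensors so that a team corresponding to a hyperedge satisfies an exact linear relation, and this relation keeps its smallest singular value from being negligible. Other teams can try to compensate by using additional sensors. We build one configuration in which this costs a factor of order $\sqrt d$ in sensors, and another in which it costs a factor of order $\sqrt d$ in value. When the two are joined, the losses multiply.

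Three classical ideas are used along the way: encoding tuples as sums of digits [13], subdividing each edge of a graph twice [14], and the square-root loss caused by deleting one row of an evenly spread matrix, which is familiar from submatrix selection [15].

## II. Overview of the Problem and Results

This section states the two problems in $\mathbb R^d$ and lists the results.

### A. Problem Formulation

There are $N$ sensors and $L$ targets in $\mathbb R^d$, which we identify with their positions. For a team $S$ of sensors and a target $t$, let $O(S,t)$ be the $|S|\times d$ matrix with rows $s-t$, $s\in S$. Up to sign, this is the known part of the observability matrix in [1].

Write $\sigma_{\min}(O)$ and $\sigma_{\max}(O)$ for the minimum and maximum of $\|Oz\|$ over unit vectors $z$. If the speed of the targets is at most $u$, the value of the team is

$$
\omega(S,t)=\frac{\sigma_{\min}(O(S,t))}{\sqrt{\sigma_{\max}^2(O(S,t))+u^2}},\qquad \omega(\emptyset,t)=0 .
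$$

This is the measure of [1, Theorem 1]. For $u=0$ it is exactly the inverse condition number.

**Problem 1 (General Assignment).** Given sensors and targets $t_1,\dots,t_L$ in $\mathbb R^d$, find pairwise disjoint teams $S_1,\dots,S_L$ that maximize $\sum_l\omega(S_l,t_l)$.

**Problem 2 (Non-overlapping $d$-Tuple Assignment).** Solve Problem 1 subject to $|S_l|=d$ for all $l$, assuming $N\ge dL$.

We denote the optimal value by $\mathrm{OPT}$. A $\rho$–approximation returns an assignment of value at least $\rho\cdot\mathrm{OPT}$. Both $d$ and $u$ are fixed, so the exponent of a polynomial running time may depend on them.

It is convenient to build instances with $u=0$ and with several sensors at the same position. The next lemma shows that this loses no generality.

**Lemma 1.** *Fix $u\ge0$ and let $0<\delta<1$. Consider an instance with speed bound $0$ and rational coordinates, in which every sensor–target distance is at least $1$. In polynomial time we can compute an instance with speed bound $u$ and pairwise distinct integer positions, in which every team value differs from the original by at most $\delta$. The new coordinates are polynomially bounded in $N+L$, $1/\delta$, the old coordinates and their common denominator.*

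### B. Contributions

The following statements hold for every fixed $u\ge0$, with distinct integer positions.

1. For every sufficiently large fixed $d$, Problem 1 has no polynomial-time $100/\sqrt d$–approximation unless $\mathrm{NP}\subseteq\mathrm{BPP}$ (Theorem 2).
2. For every sufficiently large fixed $d$, Problem 2 has no polynomial-time $800/d$–approximation unless $\mathrm{NP}\subseteq\mathrm{BPP}$ (Theorem 3). This matches the greedy guarantee up to a constant factor.
3. There is an absolute $\varepsilon>0$ such that, for every fixed $d\ge3$, Problem 2 has no polynomial-time $(1-\varepsilon)$–approximation unless $\mathrm P=\mathrm{NP}$ (Theorem 4).

The coordinates have polynomial magnitude in the first two results and polynomial bit length in the third. We have not optimized the constants.

Section III bounds the singular values of the configurations that we use, and Section IV gives the reductions. The lemmas and corollaries are proved in the appendix.

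## III. Bounding the Observability of a Team

A *$k$-partite hypergraph* $H=(V,E)$ has parts $V_1,\dots,V_k$, and each edge contains exactly one vertex of each part. Let $\nu(H)$ be the largest number of pairwise disjoint edges. We number the vertices so that $V\subseteq\{1,\dots,n\}$, where $n\ge2$.

The construction uses a large integer $K$. We write $O^*(f)$ for a quantity of absolute value at most $n^cf$, where $c$ depends only on $d$ and in particular not on $K$. The numbers of edges, sensors and targets will all be $O^*(1)$. At the end we take $K$ to be a sufficiently high fixed power of $n$, which makes every $O^*(1/K)$ term as small as we need.

For a finite list $P$ of points, define

$$
\|z\|_P^2=\min_{\gamma\in\mathbb R}\sum_{p\in P}(z\cdot p-\gamma)^2,
\qquad
\tau(P)=\min_{\|z\|=1}\|z\|_P .
$$

Thus $\tau(P)$ measures how far $P$ is from lying in a hyperplane.

Let $k\ge2$ and $k+r+1\le d$. A *configuration* for $H$ is specified by two further pieces of data:

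- labels $\mu(v)\in\mathbb Z^r$ for $v\in V$, with entries $O^*(1)$;
- a set $Q\subset\mathbb Z^r$ of $r+1$ points, with entries $O^*(1)$ and $\tau(Q)\ge1$.

Let $\mathbf e_i$ be the standard unit vectors and $\mathbf 1$ the all-ones vector. In $\mathbb R^k$, put

$$
\xi_i=\mathbf e_i-\Big(\frac1k-\frac1d\Big)\mathbf 1 .
$$

The mean of the $\xi_i$ is $\mathbf 1/d$. The symmetric matrix $\Xi$ with rows $\xi_i$ has eigenvalue $k/d$ on $\mathbf 1$ and eigenvalue $1$ on $\mathbf 1^\perp$.

The configuration consists of the following points of $\mathbb R^k\times\mathbb R^r\times\mathbb R$:

$$
\begin{aligned}
&\text{vertex points} && p_v=(K^2\xi_i,\;K\mu(v),\;0), && v\in V_i,\\
&\text{edge points} && p_e=\frac1k\sum_{v\in e}p_v+(0,0,d), && e\in E,\\
&\text{reference points} && p_q=(0,\;q,\;0), && q\in Q.
\end{aligned}
$$

For an edge $e$, let $S_e=\{p_v:v\in e\}\cup\{p_q:q\in Q\}$ and $\Delta_e=S_e\cup\{p_e\}$. The set $S_e$ has $k+r+1$ points, which is the dimension of the configuration. The first lemma says that the simplices $\Delta_e$ are not flat.

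**Lemma 2.** *For every edge $e$,*

$$
\begin{aligned}
\tau(\Delta_e)&\ge(1-O^*(1/K))\min\{d/\sqrt2,\ \tau(Q)\},\\
\sigma_{\min}(O(S_e,p_e))&\ge(1-O^*(1/K))\min\{d\sqrt k,\ \tau(Q)\}.
\end{aligned}
$$

The second lemma gives a certificate that a list of points is almost flat.

**Lemma 3.** *Let $P$ be a list of $O^*(1)$ points of the configuration. Suppose there is a function*

$$
\ell(v)=\alpha_i+\beta\cdot\mu(v)\qquad(v\in V_i),
$$

*with coefficients $O^*(1)$, such that $\ell(v)=0$ whenever $p_v\in P$, and $\sum_{v\in e}\ell(v)=1$ whenever $p_e\in P$. Then $\tau(P)=O^*(1/K)$. If $P$ consists of a target $p_e$ and a team $S$, then also $\sigma_{\min}(O(S,p_e))=O^*(1/K)$.*

We use two choices of $\mu$ and $Q$.

The *moment configuration* has $r\ge2k$ and

$$
\mu(v)=(v,v^2,\dots,v^r),\qquad Q=\{0,d^2\mathbf e_1,\dots,d^2\mathbf e_r\}.
$$

Here $\|z\|_Q^2=d^4\big(\|z\|^2-(\mathbf 1\cdot z)^2/(r+1)\big)$, so

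$$
\tau(Q)=d^2/\sqrt{r+1}\ge d\sqrt k. \tag{1}
$$

In this configuration, a useful team must either contain the edge of its target or consume many vertex points.

**Corollary 1.** *In the moment configuration, let the targets be at edge points. Let there be one sensor at each vertex point and $O^*(1)$ sensors at reference points. In any family of disjoint teams, all but at most*

$$
\nu(H)+2|V|/r
$$

*teams have $\sigma_{\min}=O^*(1/K)$.*

The *Hadamard configuration* has $r=m-1$, where $m\ge4$ is a power of two and $k<m$. The labels are

$$
\mu(v)=(v\,n^{i-1},0,\dots,0)\qquad(v\in V_i).
$$

The set $Q$ consists of the rows of the Sylvester–Hadamard matrix of order $m$, with the all-ones column deleted. The remaining columns have entries $\pm1$, are orthogonal, and have sum zero. Hence $\tau(Q)=\sqrt m$. Also, $q\cdot q'=-1$ for distinct $q,q'\in Q$.

In this configuration, if the number of points is prescribed, any departure from an edge loses a factor of order $\sqrt m$.

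**Corollary 2.** *Let $P$ be a list of exactly $k+m+1$ points of the Hadamard configuration, with repetitions allowed. If $P=\Delta_e$ for some edge $e$, then*

$$
(1-O^*(1/K))\sqrt m\le\tau(P)\le\sqrt m .
$$

*Otherwise $\tau(P)\le2$.*

We now turn these estimates into lower bounds for assignment.

## IV. Lower Bounds for Assignment Algorithms

The first two reductions use the following known result. It is their only source of randomness.

**Theorem 1 (Lee, Svensson and Thiery [6]).** *Let $k=6R$, where $R$ is a sufficiently large fixed prime. There is a randomized polynomial-time reduction from 3SAT to $k$-partite hypergraphs $H=(V,E)$ such that, with probability at least $0.9$,*

- *$\nu(H)\ge |V|/(2k)$ if the formula is satisfiable;*
- *$\nu(H)\le 13|V|/k^2$ if it is not.*

**Remark 1.** The main theorem of [6] records only the approximation ratio. We also need the normalization by $|V|$, which is read from the construction as follows. Take arity $6$ and small $\varepsilon,\lambda$ in [6, Theorem 4.2] and in the proof of [6, Theorem 4.3]. Let $n_0$ be the number of variables and put $m_0=n_0R/6$. That proof shows that the largest number of simultaneously satisfiable constraints is at least $(1-\varepsilon-3\lambda)m_0$ in the first case, and at most $\frac{2(1+\lambda)}{(1-\lambda)R}m_0$ in the second. The construction in [6, Theorem 3.1] makes this number equal to $\nu(H)$ for a $k$-partite hypergraph with $n_0R^2=km_0$ vertices.

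### A. An $O(1/\sqrt d)$ bound for Problem 1

**Theorem 2.** *Fix $u\ge0$ and a sufficiently large $d$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, Problem 1 in $\mathbb R^d$ has no polynomial-time $100/\sqrt d$–approximation. This holds even for distinct positions with polynomially bounded integer coordinates.*

*Proof.* By Bertrand's postulate, choose $k=6R$ with $R$ prime and $\sqrt d\le k\le2\sqrt d$. Put $r=d-k-1$, so that $r\ge\max\{2k,d/2\}$. Take $H$ from Theorem 1, let $n=|V|$, and form the moment configuration in $\mathbb R^d$.

Place one target at each edge point, one sensor at each vertex point, and $|E|$ sensors at each reference point. We work first with speed bound $0$ and put $\theta=d\sqrt k/K^2$.

The first $k$ entries of a row of $O(S,p_e)$ are

$$
K^2(\mathbf e_i-\mathbf 1/k)\ \text{ for a vertex in }V_i,
\qquad
-K^2\mathbf 1/d\ \text{ for a reference point}. \tag{2}
$$

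All other entries are $O^*(K)$.

We first evaluate the team $S_e$ at the target $p_e$. By (2), the Gram matrix of its first $k$ columns has eigenvalues $K^4$ and $K^4k(r+1)/d^2\le K^4$. Hence $\sigma_{\max}\le(1+O^*(1/K))K^2$. Lemma 2 and (1) give

$$
\omega(S_e,p_e)\ge(1-O^*(1/K))\,\theta .
$$

Next we show that no team has value above $\theta$. Suppose a team contains $j$ vertex sensors. The vector

$$
z=\Big(-\frac{d^2}{kK^2}\mathbf 1,\ 0,\ 1\Big)
$$

satisfies $z\cdot p_v=-d$ and $z\cdot p_e=z\cdot p_q=0$. Since $\|z\|\ge1$, we get $\sigma_{\min}\le d\sqrt j$. The $j$ vertex rows in (2) have squared norm $K^4(1-1/k)$ and lie in a subspace of dimension $k-1$. Therefore $\sigma_{\max}^2\ge K^4j/k$. It follows that $\omega\le\theta$, with $\omega=0$ when $j=0$.

Every row has norm at least $K^2/d$. A team with $\sigma_{\min}=O^*(1/K)$ therefore has value $O^*(1/K)\theta$. Disjoint edges give disjoint teams, so with Corollary 1 we obtain

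$$
(1-O^*(1/K))\,\nu(H)\ \le\ \frac{\mathrm{OPT}}{\theta}\ \le\ \nu(H)+\frac{2n}{r}+O^*(1/K).
$$

Apply Lemma 1 with $\delta=\theta/(KL)$. This changes the value of any assignment by at most $\theta/K$. Note that $2n/r\le4n/d\le16n/k^2$. With probability at least $0.9$, we therefore have

$$
\mathrm{OPT}\ge0.49\,\theta n/k\ \text{ if the formula is satisfiable},
\qquad
\mathrm{OPT}\le30\,\theta n/k^2\ \text{ if it is not}.
$$

In the first case, a $100/\sqrt d$–approximation returns an assignment of value at least $49\,\theta n/k^2$. Singular values can be computed to the required precision in polynomial time. The algorithm would thus decide 3SAT with bounded error. $\blacksquare$

### B. A tight $O(1/d)$ bound for Problem 2

Recall why the greedy algorithm is a $1/(d+1)$–approximation [1]. Charge each optimal team to the first greedy team with which it shares a sensor or a target. That greedy team has at least the same value, and it is charged at most $d+1$ times. We show that the order of this guarantee cannot be improved.

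**Theorem 3.** *Fix $u\ge0$ and a sufficiently large $d$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, Problem 2 in $\mathbb R^d$ has no polynomial-time $800/d$–approximation. This holds even for distinct positions with polynomially bounded integer coordinates.*

*Proof.* We describe the instance, bound the value of one team, and then sum over the teams.

*The instance.* Let $m$ be the power of two with $d/8<m\le d/4$. Choose $k$ and $k'$, each equal to six times a prime, with

$$
m/2\le k<m,\qquad \sqrt d\le k'\le2\sqrt d .
$$

They exist by Bertrand's postulate, since $m$ is not a multiple of six. Put

$$
r'=d-k-m-k'-2,\qquad D=k+m,\qquad D'=k'+r'+1 .
$$

Then $d=D+D'+1$, and $r'\ge\max\{2k',d/3\}$ for large $d$.

Apply Theorem 1 twice to the same formula. This gives a $k$-partite hypergraph $H=(V,E)$ and a $k'$-partite hypergraph $H'=(V',E')$, and both guarantees hold with probability at least $0.8$. Taking disjoint copies preserves the guarantees. We may therefore assume that

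$$
|V|/k=|V'|/k'=M .
$$

Let $n=\max\{|V|,|V'|\}$. Form the Hadamard configuration of $H$ in $\mathbb R^D$ and the moment configuration of $H'$ in $\mathbb R^{D'}$. The instance lies in $\mathbb R^D\times\mathbb R^{D'}\times\mathbb R$ and has the following points.

- *Targets:* one at $(0,t,0)$ for each edge point $t$ of the moment configuration. Thus $L=|E'|$.
- *Lower sensors:* one at $(0,p',0)$ for each vertex point $p'$ of the moment configuration, and $dL$ for each reference point $p'$.
- *Upper sensors:* one at $(p,0,K^3)$ for each vertex point or edge point $p$ of the Hadamard configuration, and $dL$ for each reference point $p$.

In particular, $N\ge dL$. We work first with speed bound $0$ and put

$$
\theta=\frac{\sqrt m}{K^3\sqrt{D+1}} .
$$

*The value of one team.* Consider a team of $d$ sensors with target $(0,t,0)$ whose matrix $O$ is nonsingular. Its lower rows $(0,p'-t,0)$ lie in a subspace of dimension $D'$. Its upper rows $(p,-t,K^3)$ lie in a subspace of dimension $D+1$. So the team has exactly $D'$ lower sensors and exactly $D+1=k+m+1$ upper sensors.

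Let $P$ be the list of points $p$ of its upper sensors, and let $O'$ be the $D'\times D'$ matrix with rows $p'-t$. For $z=(z_1,z_2,\zeta)$,

$$
\|Oz\|^2=\sum_{p\in P}\big(z_1\cdot p-z_2\cdot t+K^3\zeta\big)^2+\|O'z_2\|^2. \tag{3}
$$

The last column of $O$ has norm $K^3\sqrt{D+1}$, and all other entries are $O^*(K^2)$. Hence

$$
K^3\sqrt{D+1}\le\sigma_{\max}(O)\le(1+O^*(1/K))\,K^3\sqrt{D+1}. \tag{4}
$$

For fixed $z_1$ and $z_2$, the minimum of (3) over $\zeta$ is $\|z_1\|_P^2+\|O'z_2\|^2$. Taking one of $z_1,z_2$ to be a minimizing unit vector and the other to be zero gives

$$
\sigma_{\min}(O)\le\min\{\tau(P),\ \sigma_{\min}(O')\}. \tag{5}
$$

Now let $e\in E$ and $e'\in E'$. Suppose that $P=\Delta_e$, that $t=p_{e'}$, and that the lower sensors form $S_{e'}$. By (3), Corollary 2, Lemma 2 and (1),

$$
\|Oz\|^2\ge(1-O^*(1/K))\,m\,\big(\|z_1\|^2+\|z_2\|^2\big).
$$

Any one upper row then gives

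$$
K^3|\zeta|\le\|Oz\|+O^*(K^2)\big(\|z_1\|+\|z_2\|\big)=O^*(K^2)\,\|Oz\| .
$$

Together these show that $\sigma_{\min}(O)\ge(1-O^*(1/K))\sqrt m$. By (4), this team has value at least $(1-O^*(1/K))\theta$.

*The value of an assignment.* Pair the edges of a maximum matching of $H$ with those of a maximum matching of $H'$, as far as possible, and form the teams just described. Give each remaining target any $d$ unused sensors. This shows that

$$
\mathrm{OPT}\ge(1-O^*(1/K))\,\theta\,\min\{\nu(H),\nu(H')\}. \tag{6}
$$

Conversely, in any assignment, the teams of nonzero value fall into three cases. In each case we bound the value by (4) and (5).

1. $P=\Delta_e$ for some $e\in E$. The edges of such teams are pairwise disjoint, so there are at most $\nu(H)$ of them. Each has value at most $\theta$ by Corollary 2.
2. $P$ is not of this form, and the lower sensors form one of the exceptional teams of Corollary 1. There are at most $\nu(H')+2|V'|/r'$ such teams. Each has value at most $2\theta/\sqrt m$ by Corollary 2.
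3. Every other team has $\sigma_{\min}(O')=O^*(1/K)$, and hence value $O^*(1/K)\theta$.

Therefore

$$
\frac{\mathrm{OPT}}{\theta}\le\nu(H)+\frac{2}{\sqrt m}\Big(\nu(H')+\frac{2|V'|}{r'}\Big)+O^*(1/K). \tag{7}
$$

Apply Lemma 1 with $\delta=\theta/(KL)$. If the formula is satisfiable, both matching numbers are at least $M/2$, and (6) gives $\mathrm{OPT}\ge0.49\,\theta M$. If it is not satisfiable, then

$$
\nu(H)\le\frac{13M}{k}\le\frac{208M}{d},
\qquad
\nu(H')+\frac{2|V'|}{r'}\le\frac{13M}{\sqrt d}+\frac{12M}{\sqrt d}.
$$

Since $2/\sqrt m\le6/\sqrt d$, (7) gives $\mathrm{OPT}\le360\,\theta M/d$.

In the satisfiable case, an $800/d$–approximation returns an assignment of value at least $392\,\theta M/d$. It would therefore decide 3SAT with bounded error. $\blacksquare$

### C. No approximation scheme for triplets

The preceding constructions need a large dimension. In three dimensions we can still reward one linear relation among the sensors, namely $a+c=b$. We first encode independent sets by this relation.

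For sets $A,B,C$ of vectors, a *solution* is a triple $(a,b,c)\in A\times B\times C$ with $a+c=b$. Let $\alpha(G)$ denote the independence number of a graph $G$.

**Lemma 4.** *Given a cubic graph $G$ with $n$ vertices, we can construct in polynomial time disjoint sets $A,C\subseteq\{-1,0,1\}^J$ and $B\subseteq\{0,1\}^J$, with $J=7n/2$ and at most $6n$ elements in total, such that:*

1. *there are $\alpha(G)+3n/2$ pairwise disjoint solutions;*
2. *from any $j$ pairwise disjoint solutions, we can compute in polynomial time an independent set of $G$ of size at least $j-3n/2$.*

**Theorem 4.** *There is an absolute constant $\varepsilon>0$ with the following property. For every fixed $d\ge3$ and $u\ge0$, Problem 2 in $\mathbb R^d$ has no polynomial-time $(1-\varepsilon)$–approximation unless $\mathrm P=\mathrm{NP}$. This holds even for distinct integer positions.*

*Proof.* There is an $\varepsilon_0>0$ such that maximum independent set in cubic graphs has no polynomial-time $(1-\varepsilon_0)$–approximation unless $\mathrm P=\mathrm{NP}$ [16]. Let $G$ be a cubic graph with $n$ vertices, and take $A,B,C$ from Lemma 4. In this proof, asymptotic notation refers to $n\to\infty$ and is uniform over all teams. We work first with speed bound $0$.

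For $v\in\mathbb Z^J$, let $[v]=\sum_{i=1}^Jv_in^i$, and put $X=n^{J+1}$. Place *main sensors* at

$$
(X,\ 2[a]+1,\ 2),\qquad(0,\ [b]-4,\ 1),\qquad(-X,\ 2[c]+1,\ 2)
$$

for $a\in A$, $b\in B$ and $c\in C$, respectively. Place a target at $(0,[b'],0)$ for each $b'\in B$, so that $L\le6n$.

If $d>3$, pad these points with zeros and add $L$ *auxiliary sensors* at each of $X\mathbf e_4,\dots,X\mathbf e_d$. Finally, for every $d\ge3$, add $L$ *far sensors* at each of the $d$ points

$$
X^4\mathbf e_1,\ \dots,\ X^4\mathbf e_{d-1},\ 2X^3\mathbf e_d .
$$

Call a team *exact* if it consists of the main sensors of a solution $(a,b,c)$ and one auxiliary sensor of each kind, and its target is $b'=b$. We claim that

$$
X\omega=3/\sqrt2+o(1)\ \text{ for exact teams},
\qquad
X\omega\le2+o(1)\ \text{ for all other teams}. \tag{8}
$$

We first prove the claim for three main sensors in $\mathbb R^3$. Write the columns of their matrix as $Xx,\,y,\,h$. If $x=0$, the value is zero. Otherwise we use

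$$
\sigma_{\max}\ge X\|x\|,\qquad\sigma_{\min}\le\operatorname{dist}(h,\operatorname{span}\{x,y\}). \tag{9}
$$

There are three cases.

**Case 1: two sensors come from the same set.** By (9),

$$
(X\omega)^2\le\frac{\|x\|^2\|h\|^2-(x\cdot h)^2}{\|x\|^4}.
$$

The pattern $BBB$ has $x=0$. For the other patterns, the right-hand side is as follows.

| Pattern | $AAA$, $CCC$ | $AAB$, $BCC$ | $ABB$, $BBC$ | $AAC$, $ACC$ |
|---|---|---|---|---|
| Bound | $0$ | $1/2$ | $2$ | $32/9$ |

Every entry is below $4$, as required.

In the remaining two cases the sensors are $a\in A$, $b\in B$, $c\in C$, and the target is $b'$. Then $x=(1,0,-1)$, $h=(2,1,2)$, and

$$
y=[a-c]\,x+(\varphi,\psi,\varphi),\qquad\varphi=[a+c-b']+1,\qquad\psi=[b-b']-4 .
$$

**Case 2: $a+c=b=b'$.** Here $(\varphi,\psi,\varphi)=(1,-4,1)$. The vectors $Xx$, $(1,-4,1)$ and $h$ are orthogonal, with norms $\sqrt2X$, $\sqrt{18}$ and $3$. Since $[a-c]/X=o(1)$, the matrix of the team is the matrix with these columns, multiplied on the right by $I+o(1)$. Hence $X\omega=3/\sqrt2+o(1)$.

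**Case 3: $a+c=b=b'$ fails.** Let $i$ be the largest index at which

$$
(\varphi_0,\psi_0)=\big((a+c-b')_i,\ (b-b')_i\big)
$$

is nonzero. Then $(\varphi,\psi)=n^i\big((\varphi_0,\psi_0)+O(1/n)\big)$. The numbers $\varphi_0,\psi_0$ are integers with $|\varphi_0|\le3$ and $|\psi_0|\le1$, so

$$
(4\varphi_0+\psi_0)^2-(2\varphi_0^2+\psi_0^2)=14\varphi_0^2+8\varphi_0\psi_0\ge0 .
$$

Both $h$ and $(\varphi,\psi,\varphi)$ are orthogonal to $x$. Therefore

$$
\operatorname{dist}(h,\operatorname{span}\{x,y\})^2=9-\frac{(4\varphi+\psi)^2}{2\varphi^2+\psi^2}\le8+o(1),
$$

and (9) gives $X\omega\le2+o(1)$.

Next let $d>3$, and consider a nonsingular team without far sensors. It has exactly one auxiliary sensor of each kind, since otherwise its matrix has a zero column or two equal rows. Its matrix is

$$
\begin{bmatrix}O_3&0\\Y&XI\end{bmatrix}
=\begin{bmatrix}O_3&0\\0&XI\end{bmatrix}
\begin{bmatrix}I&0\\Y/X&I\end{bmatrix},
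$$

where $O_3$ is the matrix of its three main sensors and every row of $Y$ is $(0,-[b'],0)$. The last factor is $I+o(1)$, and $\sigma_{\min}(O_3)\le X\le\sigma_{\max}(O_3)$ by (9). So the value of the team is $1+o(1)$ times the value computed in $\mathbb R^3$.

It remains to consider teams with far sensors, for any $d\ge3$. If the team also contains a sensor that is not far, its square matrix has one row of norm $O(X)$ and another of norm at least $X^3$. Its value is then $o(1/X)$. A team of far sensors with a repeated position has value zero. A team with one far sensor of each kind has value $(2+o(1))/X$. This proves (8).

Apply Lemma 1 with $\delta=1/(nX)$, which preserves all these estimates. Put $\kappa=3/\sqrt2-2>0.12$. An assignment with $j$ exact teams has value at most

$$
\big(2L+\kappa j+o(n)\big)/X .
$$

Using exact teams for the solutions in Lemma 4(1), and far sensors for all other targets, gives

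$$
X\cdot\mathrm{OPT}\ge2L+\kappa\big(\alpha(G)+3n/2\big)-o(n).
$$

Also $X\cdot\mathrm{OPT}\le3L\le18n$ for large $n$. Hence a $(1-\varepsilon)$–approximate assignment has

$$
j\ge\alpha(G)+3n/2-150\varepsilon n-o(n)
$$

exact teams. Since $\alpha(G)\ge n/4$, Lemma 4(2) yields an independent set of size at least $(1-600\varepsilon-o(1))\,\alpha(G)$. Any $\varepsilon<\varepsilon_0/600$ proves the theorem. $\blacksquare$

## V. Conclusion

We showed that the geometry of range sensing does not remove the difficulty of sensor assignment. With the inverse condition number as the measure and $d$ sensors per target in $\mathbb R^d$, the best polynomial-time guarantee is $\Theta(1/d)$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$. The greedy algorithm of Zhou and Tokekar attains this order. For triplets in three dimensions, the best guarantee lies between $1/4$ and a constant below $1$, unless $\mathrm P=\mathrm{NP}$.

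The constructions need at least three dimensions and give no lower bound in the plane. All teams in them have small value, so they do not exclude good additive guarantees or better algorithms for well-conditioned instances. We have also not determined whether $1/\sqrt d$ is the correct order for teams of arbitrary size. The second factor of $\sqrt d$ in Theorem 3 depends on the team size being prescribed.

## Appendix

### Proof for Lemma 1

Let $T=N+L$. Let $\Lambda$ be a multiple of $T+1$ times the common denominator of the coordinates. Multiply all positions by $\Lambda$, and add $j$ to the first coordinate of the $j$-th point. The new positions are integral, and their first coordinates are distinct modulo $T+1$.

The matrix $O$ of a nonempty team becomes $\Lambda(O+F)$ with $\|F\|\le T^2/\Lambda$. Its new value is

$$
\frac{\sigma_{\min}(O+F)}{\sqrt{\sigma_{\max}^2(O+F)+(u/\Lambda)^2}} .
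$$

The numerator and denominator are within $\eta=(T^2+u)/\Lambda$ of $\sigma_{\min}(O)$ and $\sigma_{\max}(O)$, respectively. Since $\sigma_{\max}(O)\ge1$, the value changes by at most $4\eta$ when $\eta\le1/2$. Choose $\Lambda$ just large enough that $4\eta\le\delta$. $\blacksquare$

### Proof for Lemma 2

Write $z=(z_x,z_y,z_h)$, and let $f(p)=z\cdot p-\gamma$ for a real number $\gamma$. By the definition of $p_e$,

$$
f(p_e)-\frac1k\sum_{v\in e}f(p_v)=d\,z_h. \tag{10}
$$

The reference points satisfy $\sum_{q\in Q}f(p_q)^2\ge\tau(Q)^2\|z_y\|^2$.

The coefficients on the left of (10) have squared norm $1+1/k\le2$. The Cauchy–Schwarz inequality therefore gives

$$
\|z\|_{\Delta_e}^2\ge\frac{d^2}{2}z_h^2+\tau(Q)^2\|z_y\|^2. \tag{11}
$$

If we take $\gamma=z\cdot p_e$, then $f(p_e)=0$ and the remaining coefficients have squared norm $1/k$. This gives

$$
\|O(S_e,p_e)z\|^2\ge kd^2z_h^2+\tau(Q)^2\|z_y\|^2. \tag{12}
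$$

The same choice of $\gamma$ shows that $\|z\|_{\Delta_e}\le\|O(S_e,p_e)z\|$.

It remains to bound $z_x$. Let $\gamma$ attain the minimum in $\|z\|_{\Delta_e}$. For the vertex $v\in e\cap V_i$ and any $q\in Q$,

$$
K^2\,\xi_i\cdot z_x=f(p_v)-f(p_q)-K\,z_y\cdot\mu(v)+z_y\cdot q .
$$

Each of $|f(p_v)|$, $|f(p_q)|$ and $\|z_y\|$ is at most $\|z\|_{\Delta_e}$, the last by (11) and $\tau(Q)\ge1$. The right-hand side is thus $O^*(K)\|z\|_{\Delta_e}$. Since $\|\Xi^{-1}\|\le d$,

$$
\|z_x\|=O^*(1/K)\,\|z\|_{\Delta_e}.
$$

Combining this with (11) proves the first claim, and combining it with (12) proves the second. $\blacksquare$

### Proof for Lemma 3

Let $\alpha=(\alpha_1,\dots,\alpha_k)$ and

$$
z=\Big(\frac{kd}{K^2}\,\Xi^{-1}\alpha,\ \ \frac{kd}{K}\,\beta,\ \ -1\Big).
$$

Then $\|z\|\ge1$, and

$$
z\cdot p_v=kd\,\ell(v),\qquad
z\cdot p_e=d\sum_{v\in e}\ell(v)-d,\qquad
z\cdot p_q=\frac{kd}{K}\,\beta\cdot q .
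$$

So $z\cdot p$ is zero at every vertex point and edge point of $P$, and it is $O^*(1/K)$ at every reference point. Both claims follow because $P$ has $O^*(1)$ entries. $\blacksquare$

### Proof for Corollary 1

Consider a team with target $p_e$, and let $W$ be the set of vertices whose sensors it uses. At most $\nu(H)$ teams have $e\subseteq W$, since their edges are pairwise disjoint. At most $2|V|/r$ teams have $|W|>r/2$.

For any other team, choose $v^*\in e\setminus W$ and define

$$
\ell(v)=\prod_{w\in(W\cup e)\setminus\{v^*\}}\frac{v-w}{v^*-w}.
$$

This polynomial has degree at most $r/2+k\le r$. The denominators are nonzero integers, so its coefficients have absolute value at most $(n+1)^r$. Hence $\ell$ has the form required in Lemma 3, with every $\alpha_i$ equal to its constant term. It vanishes on $W$, and its sum over $e$ is $1$. Lemma 3 gives $\sigma_{\min}=O^*(1/K)$. $\blacksquare$

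### Proof for Corollary 2

Suppose $P=\Delta_e$. The lower bound follows from Lemma 2, since $d/\sqrt2\ge\sqrt m$. For the upper bound, take $z=(0,\mathbf e_2,0)$ and $\gamma=0$. Then $z\cdot p$ is zero at vertex and edge points and is $\pm1$ at the $m$ reference points.

Now suppose that $P$ is not any $\Delta_e$. There are four cases.

**Case 1: some reference point $p_q$ is missing.** Let $\tilde q$ be $q$ with its first entry replaced by zero, and let $z=(0,\tilde q,0)$. Then $\|z\|^2=m-2$, and $z\cdot p=0$ at all vertex and edge points. For $q'\ne q$,

$$
z\cdot p_{q'}=-1-q_1q'_1\in\{0,-2\}.
$$

With $\gamma=-1$, every term $(z\cdot p-\gamma)^2$ with $p\in P$ equals $1$. Thus

$$
\tau(P)^2\le\frac{k+m+1}{m-2}\le\frac{2m}{m-2}\le4 .
$$

In the other cases all $m$ reference points occur, so at most $k+1$ entries of $P$ are vertex or edge points. In each case we give a function $\ell$ for Lemma 3, which shows that $\tau(P)=O^*(1/K)\le2$.

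**Case 2: no edge point occurs.** Take $\ell=0$.

**Case 3: no vertex point of some part $V_i$ occurs.** Take $\ell=1$ on $V_i$ and $\ell=0$ on the other parts.

**Case 4: an edge point and a vertex point of every part occur.** By counting, $P$ consists of one edge point $p_e$, one vertex point $p_{v_i}$ for each part $V_i$, and each reference point once. Since $P\ne\Delta_e$, we have $e\ne\{v_1,\dots,v_k\}$.

Write $\mu_1$ for the first entry of the label. Expansions in base $n$ with $k$ digits from $\{1,\dots,n\}$ are unique, so the integer

$$
\lambda=\sum_{v\in e}\mu_1(v)-\sum_{i=1}^k\mu_1(v_i)
$$

is nonzero. Take $\ell(v)=(\mu_1(v)-\mu_1(v_i))/\lambda$ for $v\in V_i$. $\blacksquare$

### Proof for Lemma 4

We use two coordinates for each vertex of $G$ and one for each of its $3n/2$ edges.

For a vertex $w$, let $a_w$ and $c_w$ be the unit vectors of its two coordinates, and let $b_w=a_w+c_w$. Put these *core elements* into $A$, $C$ and $B$, respectively. They form a solution $T_w$. Attach them bijectively to the three edges at $w$.

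For an edge $f=ww'$, let $g$ and $g'$ be the core elements attached to it at $w$ and $w'$. Choose one of $A,B,C$ that contains neither, and put the unit vector $\mathbf e_f$ into it. There is a unique vector $\pi=\pm g\pm\mathbf e_f$ that, when placed in the remaining set, completes $g$ and $\mathbf e_f$ to a solution $T_{w,f}$. Place it there. In the same way, add $\pi'$ to complete $g'$ and $\mathbf e_f$ to a solution $T_{w',f}$.

This gives $3n+9n/2$ distinct vectors, with entries in $\{-1,0,1\}$. A vector $\pi$ placed in $B$ is a sum of two different unit vectors, so $B\subseteq\{0,1\}^J$. Each of $A,B,C$ receives one element per vertex and at most two per edge, and so has at most $4n$ elements. The total is $15n/2$, so the size bound in the statement of the lemma must be read as a bound on each of the three sets, not on their union. The proof of Theorem 4 uses only $L=|B|\le6n$.

There are no other solutions. A solution made of core elements is clearly some $T_w$. Any other solution has an element with a nonzero coordinate at some edge $f$. It must then contain at least two of $\mathbf e_f,\pi,\pi'$, since these are the only elements with that coordinate nonzero. It cannot contain both $\pi$ and $\pi'$: its third element $\pm\pi\pm\pi'$ would be nonzero on coordinates of both $w$ and $w'$, and no element is. Hence it contains $\mathbf e_f$ and one of $\pi,\pi'$, and so it is $T_{w,f}$ or $T_{w',f}$.

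Two solutions share an element exactly when they are consecutive on one of the paths

$$
T_w,\ T_{w,f},\ T_{w',f},\ T_{w'}.
$$

Their intersection graph is thus $G$ with each edge subdivided twice, and we finish with the argument of Poljak [14].

Given an independent set $I$ of $G$, take $T_w$ for all $w\in I$. For each edge $f$, also take $T_{w,f}$ for one endpoint $w\notin I$. These $|I|+3n/2$ solutions are pairwise disjoint, which proves the first claim.

Conversely, given $j$ disjoint solutions, let $I$ be the set of vertices $w$ whose $T_w$ is among them, and let $e(I)$ be the number of edges inside $I$. An edge inside $I$ contributes no solution $T_{w,f}$, and any other edge contributes at most one. Hence $j\le|I|+3n/2-e(I)$. Deleting one endpoint of each edge inside $I$ leaves an independent set of size at least $|I|-e(I)\ge j-3n/2$. $\blacksquare$
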